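\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ewo}[1]{\mathbb{E}_{\mathrm{wo},#1}}
\newcommand{\Ewr}[1]{\mathbb{E}_{\mathrm{wr},#1}}

\begin{document}
\title[The symmetrized AGM inequality]{Short proofs and optimal constants for the symmetrized arithmetic-geometric mean inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We give an elementary treatment of the two main results of Albar, Junge and Zhao \cite{AJZ} on the symmetrized mean
\[
\cS_d=\frac{(n-d)!}{n!}\sum_{i_1,\dots,i_d\text{ distinct}}A_{i_1}^*\cdots A_{i_d}^*A_{i_d}\cdots A_{i_1}.
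\]
Their disproof of the order conjecture, which uses free probability, is replaced by a computation with $n$ matrix units. This works for all $2\le d\le n$ and gives the best constant. Their two-sided estimate for normalized families is obtained by averaging over the last index. Its upper half is false as printed for long products. Our argument gives the optimal bounds, and hence proves the estimate for every choice of parameters for which it is true. We close with an application to the incremental gradient method.

\section{Introduction}

By Maclaurin's form of the arithmetic-geometric mean (AGM) inequality, a product of $d$ numbers drawn from a list of $n$ positive numbers has no larger mean without replacement than with replacement. Recht and R\'e \cite{RR} conjectured analogues for positive semidefinite matrices, in order to compare the two sampling rules in randomized algorithms. Lai and Lim \cite{LL} refuted the conjecture for ordinary products of five matrices, and De Sa \cite{DS} gave explicit counterexamples. For the variant in which the norm is taken before averaging, Liu \cite{Liu} determined the exponential rate of the best constant when $d=n$.

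This note concerns the symmetrized version, in the setting of \cite{AJZ}. Let $A_1,\dots,A_n$ be bounded operators on a Hilbert space, and let $1\le d\le n$. For a word $I=(i_1,\dots,i_d)$ with letters in $[n]=\{1,\dots,n\}$, put $A_I=A_{i_d}\cdots A_{i_1}$. Let $W_d$ be the set of words of length $d$ with distinct letters. The means without and with replacement are
\begin{equation}\label{means}
\cS_d=\Ewo{d}=\frac1{|W_d|}\sum_{I\in W_d}A_I^*A_I,
\qquad
\Ewr{d}=\frac1{n^d}\sum_{I\in[n]^d}A_I^*A_I .
\end{equation}
The empty product is $\one$, so $\cS_0=\one$. We also write
\[
K_{n,d}=\frac{n^d}{|W_d|}=\prod_{k=0}^{d-1}\frac{n}{n-k}.
\]

The first result of Albar, Junge and Zhao \cite[Theorem 1.1]{AJZ} is that the order conjecture $\Ewo{d}\le\Ewr{d}$ fails for $d=3$ and $n\ge3$. We prove it in a stronger form.

\begin{theorem}\label{thmA}
Let $2\le d\le n$. In each of the inequalities
\[
\Ewo{d}\le K\,\Ewr{d},\qquad
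\|\Ewo{d}\|\le K\|\Ewr{d}\|,\qquad
\|\cS_d\|\le K\|\cS_1\|^d,
\]
the least constant valid for all families of $n$ operators is $K=K_{n,d}>1$. In the first inequality this constant remains optimal for positive semidefinite matrices.
\end{theorem}

Their second result \cite[Theorems 1.2 and 2.9]{AJZ} concerns families with $\cS_1=\frac1n\sum_jA_j^*A_j=\one$. Put $C=\max_j\|A_j^*A_j\|$, so that $1\le C\le n$. The assertion is that for $1\le d\le n$,
\begin{equation}\label{ajz}
(1-\varepsilon)\one\le\cS_d\le(1+\varepsilon)\one,
\qquad \varepsilon=\frac{1+C}{n}\binom d2 .
\end{equation}
The upper bound needs a restriction: Example \ref{cycle} violates it for $n=d=4$. To state the exact result, let
\[
\alpha_k=\max\Big\{0,\frac{n-kC}{n-k}\Big\},\qquad
\beta_k=\min\Big\{C,\frac{n}{n-k}\Big\}\qquad(0\le k<n),
\]
and put $L=\alpha_0\cdots\alpha_{d-1}$ and $U=\beta_0\cdots\beta_{d-1}$.

\begin{theorem}\label{thmB}
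Let $1\le d\le n$ and $1\le C\le n$, and consider families with $\cS_1=\one$ and $\max_j\|A_j^*A_j\|=C$.
\begin{enumerate}
\item Every such family satisfies $L\one\le\cS_d\le U\one$.
\item We always have $L\ge1-\varepsilon$. We have $U\le1+\varepsilon$ whenever $\varepsilon\le C$, and in particular whenever $\varepsilon\le1$ or $d(d-1)\le n$.
\item Neither $L$ nor $U$ can be improved, for any $n$, $d$ and $C$.
\end{enumerate}
Thus \eqref{ajz} holds for all such families if and only if $U\le1+\varepsilon$.
\end{theorem}

In \cite{AJZ}, the counterexample rests on trace computations and conditional expectations in an amalgamated free product. The argument for \eqref{ajz} uses the lattice of partitions, a tensor factorization due to Pisier, and a telescoping identity. From that argument we keep only the idea of applying $\sum_jA_j^*A_j=n\one$ to the innermost index. We do this in the operator order, before taking any norm, and then there are no error terms to estimate.

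Section 2 proves Theorem \ref{thmB}. Section 3, which is independent of it, proves Theorem \ref{thmA} and gives a short verification of the free example of \cite{AJZ}. Section 4 contains the application to the incremental gradient method. The deviation estimate for random operators \cite[Theorem 1.3]{AJZ} is not treated here.

\section{Upper and lower bounds for the symmetrized mean}

The only fact about operators that we need is that $X\le Y$ implies $B^*XB\le B^*YB$.

\begin{proof}[Proof of Theorem \ref{thmB}, parts (1) and (2)]
A word in $W_{k+1}$ is a word $I\in W_k$ followed by one of the $n-k$ unused letters. Hence
\[
\cS_{k+1}=\frac1{|W_k|}\sum_{I\in W_k}A_I^*M_IA_I,
\]
where
\[
M_I=\frac1{n-k}\sum_{j\notin I}A_j^*A_j
=\frac1{n-k}\Big(n\one-\sum_{j\in I}A_j^*A_j\Big).
\]
Since $0\le A_j^*A_j\le C\one$, these two expressions give $\alpha_k\one\le M_I\le\beta_k\one$. Therefore
\[
\alpha_k\cS_k\le\cS_{k+1}\le\beta_k\cS_k,
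\]
and (1) follows by induction from $\cS_0=\one$.

For (2), put $t=\sum_{k<d}k/n$, so that $\varepsilon=(1+C)t$. Recall that $\prod_k\max\{0,1-x_k\}\ge1-\sum_kx_k$ for $x_k\ge0$. Taking $x_k=kC/n$ and then $x_k=k/n$, we get
\begin{equation}\label{scalar}
L\ge1-Ct\ge1-\varepsilon,
\qquad
\frac1U\ge\frac1{K_{n,d}}\ge1-t .
\end{equation}
If $\varepsilon\le C$, then $(1+\varepsilon)/U\ge(1+\varepsilon)(1-t)=1+t(C-\varepsilon)\ge1$.
\end{proof}

This completes the proof of the estimates. The next construction is needed only to show that they are optimal.

\begin{proof}[Proof of Theorem \ref{thmB}, part (3)]
The case $n=1$ is trivial, so let $n\ge2$. Take either $c_k=\alpha_k$ for all $0\le k<n$, or $c_k=\beta_k$ for all $0\le k<n$. In both cases $c_0=1$. Put $c_n'=1$, and for $0<k<n$ define $c_k'$ by
\[
(n-k)c_k+kc_k'=n .
\]
As $\alpha_k\le1\le\beta_k$, we have $\alpha_k\le c_k\le\beta_k$, which says that $c_k$ and $c_k'$ lie in $[0,C]$. The value $C$ occurs: $c_1'=C$ in the first case, and $c_{n-1}=C$ in the second.

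On the space with orthonormal basis $(e_X)_{X\subseteq[n]}$, define
\[
A_je_X=\begin{cases}
\sqrt{c_{|X|}}\;e_{X\cup\{j\}},& j\notin X,\\
\sqrt{c'_{|X|}}\;e_{X\setminus\{j\}},& j\in X.
\end{cases}
\]
Each $A_j$ is a weighted permutation matrix, so $A_j^*A_j$ is diagonal, with entry $c_{|X|}$ if $j\notin X$ and $c'_{|X|}$ if $j\in X$. Thus $\cS_1=\one$ and $\max_j\|A_j^*A_j\|=C$. Every $I\in W_d$ has $\|A_Ie_\emptyset\|^2=c_0\cdots c_{d-1}$. Hence $\langle\cS_de_\emptyset,e_\emptyset\rangle$ equals $L$ in the first case and $U$ in the second.
\end{proof}

\begin{rem}
The last line of the proof of \cite[Theorem 2.9]{AJZ} bounds $n^{j-1}(n-j)!/n!$ by $1/n$. This quantity equals $K_{n,j}/n$, which is larger for $j\ge2$. The lost factor matters even when $C>1$ is fixed and $d=o(n)$. Indeed, if $d-1\le(1-1/C)n$, then $U=K_{n,d}\ge e^t$ with $t=\binom d2/n$. This exceeds $1+\varepsilon=1+(1+C)t$ once $t\ge2C$.
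\end{rem}

\section{Counterexamples to the symmetric AGM inequality}

The idea is to make every product with a repeated index vanish.

\begin{exam}\label{cycle}
Let $e_{i,j}$ be the $n\times n$ matrix units, with indices modulo $n$, and put
\[
A_j=\sqrt n\,e_{j+1,j}.
\]
Then $A_I=0$ unless $I=(j,j+1,\dots,j+d-1)$ for some $j$, in which case $A_I^*A_I=n^de_{j,j}$. Since $d\le n$, these $n$ words lie in $W_d$. Both sums in \eqref{means} therefore equal $n^d\one$, and
\[
\cS_1=\Ewr{d}=\one,\qquad \cS_d=\Ewo{d}=K_{n,d}\one .
\]
This already proves \cite[Theorem 1.1]{AJZ}.

For $n=d=4$ we have $C=4$ and $\cS_4=\frac{32}3\one$, while $1+\varepsilon=\frac{17}2$. So \eqref{ajz} fails. The family also satisfies $\frac1n\sum_jA_jA_j^*=\one$, the normalization printed in \cite[Theorem 2.9]{AJZ}.
\end{exam}

Two ingredients of the next proof appear in Liu's work on averages of norms: the comparison by positivity of the summands \cite[Theorem 5.1]{Liu}, and the vectors $v_j$ \cite[Section 4.2]{Liu}. We add weights that single out one word.

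\begin{proof}[Proof of Theorem \ref{thmA}]
For every family,
\begin{equation}\label{upper}
\Ewo{d}\le K_{n,d}\,\Ewr{d},\qquad \Ewr{d}\le\|\cS_1\|^d\one .
\end{equation}
The first inequality holds because $W_d\subseteq[n]^d$ and each $A_I^*A_I$ is positive. For the second, averaging over the last letter gives $\Ewr{k+1}\le\|\cS_1\|\,\Ewr{k}$. So $K=K_{n,d}$ is admissible in all three inequalities, and Example \ref{cycle} gives equality in each.

For the last assertion, let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $v_j=e_{j-1}+e_j$ and $A_j=s^jv_jv_j^*\ge0$, where $s>0$. Then
\[
A_Ie_0=s^{i_1+\dots+i_d}\,\langle e_0,v_{i_1}\rangle\langle v_{i_1},v_{i_2}\rangle\cdots\langle v_{i_{d-1}},v_{i_d}\rangle\,v_{i_d}.
\]
This is nonzero exactly when $i_1=1$ and $|i_{r+1}-i_r|\le1$ for all $r<d$, which forces $i_r\le r$. The highest power of $s$ thus comes from the single word $(1,2,\dots,d)$, which lies in $W_d$. It follows that
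\[
\lim_{s\to\infty}\frac{\langle\Ewo{d}\,e_0,e_0\rangle}{\langle\Ewr{d}\,e_0,e_0\rangle}=K_{n,d}.\qedhere
\]
\end{proof}

The free family of \cite{AJZ} is not needed above, but it too can be checked quickly. As in \cite{AJZ}, we show that the difference of the two means is nonzero and has trace zero. One inner product replaces the conditional expectations used there.

Let $\tau$ be a faithful tracial state on a von Neumann algebra. Given a family of unital $*$-subalgebras, call a product \emph{reduced} if its factors are trace zero elements of these subalgebras and neighbouring factors come from different ones. Freeness means that all reduced products have trace zero.

\begin{prop}[{\cite[Theorem 3.2]{AJZ}}]
Let $n\ge3$. Suppose that a self-adjoint element $a$ and unitaries $u_1,\dots,u_n$ generate free $*$-subalgebras, with $\tau(a)=\tau(u_j)=0$, $\tau(a^2)=1$ and $a^2\ne\one$. Then $\Ewo{3}\le\Ewr{3}$ fails for $A_j=(au_j)^*$.
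\end{prop}

\begin{proof}
We use the standard identity
\begin{equation}\label{orth}
\tau(x_m^*\cdots x_1^*\,y_1\cdots y_m)=\prod_{r=1}^m\tau(x_r^*y_r)
\end{equation}
for reduced products $x_1\cdots x_m$ and $y_1\cdots y_m$. If $x_1$ and $y_1$ come from different subalgebras, both sides vanish. Otherwise freeness lets us replace $x_1^*y_1$ by its trace, and the identity follows by induction.

Put $b=a^2-\one$, so that $\tau(b)=0$ and $b\ne0$. For $I=(j,k,l)$,
\[
A_I^*A_I=A_j^*a^2A_j+z_{jk},\qquad z_{jk}=a\,u_j\,a\,u_k\,b\,u_k^*\,a\,u_j^*\,a .
\]
The first term depends only on $j$, so it has the same mean under both sampling rules. Hence
\[
D:=\Ewr{3}-\Ewo{3}=\frac1{n^2}\sum_{j,k}z_{jk}-\frac1{n(n-1)}\sum_{j\ne k}z_{jk}.
\]
Each $z_{jk}$ is reduced, so $\tau(D)=0$. Since $\tau(u_1^*u_j)=0$ for $j\neq1$, identity \eqref{orth} gives $\tau(z_{11}^*D)=\tau(b^2)/n^2>0$. Thus $D\ne0$, and faithfulness of $\tau$ excludes $D\ge0$.
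\end{proof}

\section{Application to the incremental gradient method}

We use the least squares model of \cite{RR,AJZ}. Let $x_*,a_1,\dots,a_n\in\mathbb R^m$ and $y_j=a_j^*x_*+w_j$, where the $w_j$ are independent with mean zero and variance $\rho^2$. Draw $(i_1,\dots,i_k)$ uniformly from $W_k$, independently of the $w_j$. From a fixed $x_0$, with step size $\gamma>0$, set
\[
x_r=x_{r-1}-\gamma a_{i_r}(a_{i_r}^*x_{r-1}-y_{i_r}).
\]

\begin{cor}
Suppose that $\frac1n\sum_ja_ja_j^*=\sigma\one$. Put $\mu=\max_j\|a_j\|^2$, $\varphi=1-2\gamma\sigma+\gamma^2\sigma\mu$ and $\eta=\|x_0-x_*\|^2$. For $1\le k\le n$,
\[
\mathbb E\|x_k-x_*\|^2\le K_{n,k}\,\varphi^k\eta+\rho^2\gamma^2\mu\sum_{r=0}^{k-1}K_{n,r+1}\,\varphi^r .
\]
If $\varphi<1$ and $k(k-1)\le n$, the right side is at most
\[
\Big(1+\frac{k(k-1)}n\Big)\varphi^k\eta+\rho^2\gamma^2\mu\Big(\frac1{1-\varphi}+\frac{2\varphi}{n(1-\varphi)^3}\Big).
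\]
\end{cor}

\begin{proof}
Let $A_j=\one-\gamma a_ja_j^*$. Then $A_j^2\le\one-(2\gamma-\gamma^2\mu)a_ja_j^*$, so $\|\cS_1\|\le\varphi$. As in \cite{RR}, iterate the relation $x_r-x_*=A_{i_r}(x_{r-1}-x_*)+\gamma w_{i_r}a_{i_r}$ and integrate over the noise. The indices are distinct, so the cross terms vanish and
\[
\mathbb E\|x_k-x_*\|^2=\mathbb E\|A_{i_k}\cdots A_{i_1}(x_0-x_*)\|^2
+\rho^2\gamma^2\sum_{l=1}^k\mathbb E\|A_{i_k}\cdots A_{i_{l+1}}a_{i_l}\|^2 .
\]
By \eqref{upper}, the first term is at most $K_{n,k}\varphi^k\eta$. With $r=k-l$, the $l$-th summand is the mean of a nonnegative function over $W_{r+1}$. It is at most $K_{n,r+1}$ times the mean over $[n]^{r+1}$, and the latter is $\frac1n\sum_j\langle\Ewr{r}\,a_j,a_j\rangle\le\mu\varphi^r$. This proves the first bound.

If $r(r-1)\le n$, then \eqref{scalar} gives $K_{n,r}\le1+r(r-1)/n$. The second bound now follows from $\sum_{r\ge0}r(r+1)\varphi^r=2\varphi/(1-\varphi)^3$.
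\end{proof}

\begin{rem}
The second bound gives the estimate of \cite[Theorem 4.3]{AJZ} for $k(k-1)\le n$, under the condition $\varphi e^{1/(n-k)}<1$ that is implicit there. This includes the range $k<n^{1/3}$ in which \cite{AJZ} applies it. For larger $k$ we claim only the first bound.
\end{rem}

\end{document}
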